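\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{A Rank Criterion for Approximate Controllability of Stochastic Hemivariational Problems with Additive Noise and Closed-Range Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when approximate controllability passes from a linear stochastic system to the associated evolution hemivariational inequality, for every superpotential whose Clarke subdifferential is bounded by a square integrable function of time. States and controls are adapted to the Wiener filtration. Let the control operator $B$ have closed range, and let the noise be additive with a nonzero Hilbert--Schmidt coefficient $C$. Under two domain conditions, both automatic in finite dimensions, the passage holds if and only if the range of $B$ has codimension at most one or the ranges of $B$ and $C$ span the state space. Codimension at most one also suffices for bounded $C^{1,1}$ multiplicative noise. No compactness is assumed. For the heat equation controlled on a proper subinterval, the passage fails for every nonzero additive trace class noise: given any open set of states, there is a small, time-dependent, nonlocal superpotential for which no controlled solution ends in that set with positive probability.
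\end{abstract}

\section{Introduction}

A basic question in control theory is whether a system can be steered to a desired state. For a stochastic system this question comes with a restriction that has no deterministic counterpart: the control and the state may depend only on the noise observed so far. One consequence is that square integrable controls in the drift cannot reach all random targets exactly \cite{LZ}. Approximate controllability is therefore the natural goal.

Hemivariational inequalities describe systems whose energy is neither smooth nor convex, such as semipermeable walls and nonmonotone contact laws. We consider the control problem
\begin{equation}\label{HV}
\begin{cases}
\big\langle -q'(t)+Aq(t)+Bu(t)+\sigma(t)\frac{dW}{dt},\phi\big\rangle+F^0(t,q(t);\phi)\ge0,\quad \phi\in X,\\
\sigma(t)\in\Sigma(t,q(t)),\quad t\in I=[0,a],\qquad q(0)=x_0 .
\end{cases}
\end{equation}
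Here $X$ and $U$ are real separable Hilbert spaces, $A$ generates a $C_0$-semigroup $T(t)$ on $X$, and $B:U\to X$ is bounded and linear. The process $W$ is a Wiener process, $\Sigma$ is a multimap into the Hilbert--Schmidt operators, and $F^0$ is the Clarke directional derivative of the superpotential $F(t,\cdot)$. We assume throughout that $\|\partial F(t,x)\|^2\le\eta(t)$ with $\eta\in L^1(I)$, and that states and controls are adapted to the filtration $(\mathcal F_t)$ of $W$. The problem is \emph{approximately controllable} if for all $x_0\in X$, $x_1\in L^2_{\mathcal F_a}(\Omega,X)$ and $\epsilon>0$ some square integrable control admits a solution with $\E\|q(a)-x_1\|^2<\epsilon$.

Work on this problem is guided by a transfer principle: \emph{if the linear system is approximately controllable, then so is the hemivariational inequality.} For deterministic systems with a compact semigroup, see Liu, Li and Motreanu \cite{LLM}. Stochastic existence and controllability results of this kind were put forward by Li and Lu \cite{LL} and by Lu, Liu and Bin \cite{LLB}. Our starting point is the paper of Kumbhakar, Deeksha and Pandey \cite{KDP}, who state the principle for \eqref{HV} with a compact semigroup and an invertible $B$. Most actuators are not invertible, so one wants to know for which $B$ it is true.

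The fixed point method of \cite{KDP} cannot answer this question. Compactness of $T(t)$ on $X$ does not give compactness on $L^2(\Omega,X)$, and the control used there depends on the noise over all of $I$. We show that for general $B$ the principle itself is false, and we find the exact condition for it.

Let $\Sigma\equiv\{C\}$ with $C\ne0$, and let $B$ have closed range. Under the domain conditions in hypotheses (B) and (C) of Section 3, the principle holds for all $F$ if and only if
\begin{equation}\label{rank}
\operatorname{codim}\Ran B\le1\qquad\text{or}\qquad \Ran B+\Ran C=X .
\end{equation}
Under (B), it holds for all $F$ and all $\Sigma$ with a bounded $C^{1,1}$ selection if and only if the first alternative holds (Theorem \ref{main}). In particular, the conclusion of \cite{KDP} is valid for such $\Sigma$, even without compactness and with one uncontrolled direction.

The failure can be severe. Suppose that, for short times, there are two directions on which the control, the additive noise and the semigroup have a polynomially small effect. Then a small superpotential can make any prescribed open set unreachable from every initial state (Theorem \ref{obstacle}). For the one-dimensional heat equation this happens with a control on a proper subinterval, and also with $B=(-A)^{-\alpha}$ for any $\alpha>0$, for every $C\neq0$.

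The closest negative results concern equations without control. Tsirelson \cite{T75} found a path-dependent drift with no strong solution. Markovian examples with singular drifts were obtained recently by Hess-Childs and Rowan \cite{HR} and by Luo and Zhao \cite{LuoZ}. Ochs and Oseledets \cite{OO} showed that topological fixed point theorems fail for random dynamical systems. Here we need one Lipschitz superpotential that defeats all adapted controls at once, including those that bias the noise itself. Within control theory, Huang and Liu \cite{HL} disproved single-control null controllability of a heat equation through its noise coefficient, and L\"u and Wang \cite{LW} gave Kalman-type criteria for linear systems. In our examples the linear stochastic system is approximately controllable.

Several ideas are borrowed. Evaluating a polynomial over a finite field at a fresh random point comes from Tsirelson's example of a nonstandard filtration, as presented in \cite{CL}. The comparison of two copies of a solution is his cosiness method \cite{T97}, and Proposition \ref{onequiet} realizes the mechanism of \cite{T75} by a superpotential. Proposition \ref{codimone} combines a flow transformation of Doss--Sussmann type with the classical construction of maximal solutions. Steering only on a short final interval follows \cite{BG}.

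The remaining sections are arranged as follows.
\begin{itemize}
\item[(1)] Section 2 collects the known results that we use.
\item[(2)] Section 3 defines solutions and lists the hypotheses.
\item[(3)] Section 4 states and proves the controllability theorems.
\item[(4)] Section 5 applies them to heat propagation.
\item[(5)] Section 6 is an appendix with four auxiliary lemmas.
\end{itemize}

\section{Preliminaries}

The letter $c$ denotes constants that may change from line to line.

\subsection{Stochastic Calculus}

Let $W$ be a cylindrical Wiener process on a separable Hilbert space $\mathcal K\ne\{0\}$, and let $\mathbb F=(\mathcal F_t)$ be its augmented natural filtration. Let $\mathcal L_2$ be the space of Hilbert--Schmidt operators from $\mathcal K$ to $X$. A $Q$-Wiener process with coefficient $\sigma$ is covered by using the coefficient $\sigma Q^{1/2}$. We write $L^2_{\mathbb F}(I,X)$ for the progressively measurable processes in $L^2(I\times\Omega,X)$.

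We use two facts from \cite[Chapters 6 and 7]{DZ}. First, for $f\in L^2_{\mathbb F}(I,X)$ and $\sigma\in L^2_{\mathbb F}(I,\mathcal L_2)$, the equation $dq=(Aq+f)dt+\sigma\,dW$, tested against $D(A^*)$, is equivalent to the variation of constants formula. Second, for $p>2$ and $\delta\le a$,
\begin{equation}\label{maximal}
\E\sup_{t\le\delta}\Big\|\int_0^tT(t-r)\sigma(r)\,dW(r)\Big\|^p\le c\,\delta^{p/2-1}\,\E\int_0^\delta\|\sigma(r)\|_{\mathcal L_2}^p\,dr,
\end{equation}
and the convolution has continuous paths when the right side is finite.

We also use the following special case of Krylov's result \cite[Theorem 2.4 and Remark 2.10]{K}; see also \cite[Theorem 1.2]{LuoZ}.

\begin{theorem}\label{krylov}
Let $d\ge3$, and let $b:I\times\R^d\to\R^d$ be Borel with $|b(t,z)|\le\gamma(t)$ for some $\gamma\in L^2(I)$. If $\beta$ is a $d$-dimensional Brownian motion, then $dz=b(t,z)dt+d\beta$, $z(0)=0$, has a solution adapted to the completed filtration of $\beta$.
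\end{theorem}

\subsection{Nonsmooth Analysis and Multivalued Maps}

For a locally Lipschitz $F:X\to\R$, put
\[
F^0(x;\phi)=\limsup_{y\to x,\ \lambda\downarrow0}\frac{F(y+\lambda\phi)-F(y)}{\lambda},\qquad
\partial F(x)=\{f:\langle f,\phi\rangle\le F^0(x;\phi)\ \text{for all }\phi\}.
\]
By \cite[Chapter 2]{Cl}, the set $\partial F(x)$ is nonempty, convex and weakly compact, with support function $F^0(x;\cdot)$. In particular,
\begin{equation}\label{interval}
\{\langle f,e\rangle:f\in\partial F(x)\}=[-F^0(x;-e),F^0(x;e)].
\end{equation}
The function $F^0(\cdot\,;\phi)$ is upper semicontinuous, and $\partial F(x)=\{\nabla F(x)\}$ if $F$ is $C^1$ near $x$. Moreover, $F$ is $L$-Lipschitz if and only if $\partial F$ is everywhere bounded by $L$.

We need two selection theorems \cite[Chapter III]{CV}. A multimap $\Gamma$ with nonempty closed values in $X$ has a measurable selection if $\dist(y,\Gamma(\cdot))$ is measurable for every $y$ (Kuratowski--Ryll-Nardzewski). On a finite measure space, a multimap into $X$ with measurable graph and almost everywhere nonempty values has a measurable almost everywhere selection (Aumann).

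\subsection{Linear Controllability}

Approximate controllability of $q'=Aq+Bu$ in every positive time is equivalent to the following condition.
\begin{itemize}
\item[(L)] For each $\delta\in(0,a]$: if $B^*T^*(r)x=0$ for all $r\in[0,\delta]$, then $x=0$.
\end{itemize}
This is also the criterion for approximate controllability of the linear system with additive noise \cite{M}. Under (L), the Gramian $G_\delta=\int_0^\delta T(r)BB^*T^*(r)\,dr$ is nonnegative and injective. The spectral theorem then gives
\begin{equation}\label{gram}
\|\alpha(\alpha+G_\delta)^{-1}\|\le1,\qquad \alpha(\alpha+G_\delta)^{-1}\to0\ \text{strongly as }\alpha\downarrow0 .
\end{equation}

\section{Concepts of Solutions}

We call $F:I\times X\to\R$ \emph{admissible} if it satisfies the hypotheses of \cite{KDP}:
\begin{itemize}
\item[(F1)] $F(\cdot,x)$ is measurable for each $x$;
\item[(F2)] $F(t,\cdot)$ is locally Lipschitz for almost every $t$;
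\item[(F3)] for some $\eta\in L^1(I)$, we have $\|f\|^2\le\eta(t)$ whenever $f\in\partial F(t,x)$.
\end{itemize}
Put $\gamma=1+\sqrt\eta\in L^2(I)$. After a change on a null set of times, $F$ and $\gamma$ are Borel and $F(t,\cdot)$ is $\gamma(t)$-Lipschitz for every $t$. The upper limit defining $F^0$ can be taken over countable dense sets, so $F^0$ is Borel. Hence so is
\[
\dist(y,\partial F(t,x))=\sup_{\|\phi\|\le1}\big(\langle y,\phi\rangle-F^0(t,x;\phi)\big).
\]
Thus $\partial F$ has a Borel graph and a Borel selection $f_0(t,x)$.

\begin{definition}
Let $u\in L^2_{\mathbb F}(I,U)$. A continuous adapted process $q$ with $q(0)=x_0$ is a \emph{solution} of \eqref{HV} if there is $\sigma\in L^2_{\mathbb F}(I,\mathcal L_2)$, with $\sigma(t)\in\Sigma(t,q(t))$ almost everywhere, such that for each $\phi\in D(A^*)$ the process
\[
R_\phi(t)=\langle q(t)-x_0,\phi\rangle-\int_0^t\big(\langle q,A^*\phi\rangle+\langle Bu,\phi\rangle\big)dr-\int_0^t\langle\sigma^*\phi,dW\rangle
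\]
almost surely satisfies $R_\phi(t)-R_\phi(s)\le\int_s^tF^0(r,q(r);\phi)\,dr$ for all $s\le t$.
\end{definition}

The inequality is imposed on every subinterval, as \eqref{HV} requires. Solutions on $[s,a]$ with an $\mathcal F_s$-measurable initial value are defined in the same way, and solutions on adjacent intervals can be concatenated. The next lemma identifies these solutions with the mild solutions of the inclusion studied in \cite{KDP}.

\begin{lemma}
A continuous adapted process $q$ is a solution if and only if
\begin{equation}\label{mild}
q(t)=T(t)x_0+\int_0^tT(t-r)\big(f(r)+Bu(r)\big)dr+\int_0^tT(t-r)\sigma(r)\,dW(r)
\end{equation}
with $\sigma$ as above and a progressively measurable $f$ such that $f(t)\in\partial F(t,q(t))$ almost everywhere.
\end{lemma}

\begin{proof}
Formula \eqref{mild} is equivalent to $R_\phi(t)=\int_0^t\langle f,\phi\rangle dr$ for all $\phi\in D(A^*)$, which implies the inequality. Conversely, the inequality for $\pm\phi$ makes $R_\phi$ absolutely continuous. Take a countable rational subspace of $D(A^*)$ that is dense for the graph norm. For almost every $(t,\omega)$, the map $\phi\mapsto R'_\phi(t)$ is linear on this subspace and is dominated by $F^0(t,q(t);\phi)\le\gamma(t)\|\phi\|$. It is therefore represented by some $f(t)\in\partial F(t,q(t))$. Using left derivatives makes $f$ progressively measurable, and the identity for $R_\phi$ extends to $D(A^*)$ by density.
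\end{proof}

Write $N=\ker B^*$. Each result below specifies which of the following hypotheses it uses.
\begin{itemize}
\item[(B)] $\Ran B$ is closed. If $\dim N<\infty$, then $N\subset D(A^*)$. If $\dim N=\infty$, then $N\cap D(A^*)$ contains an orthonormal sequence $(\phi_n)$ with $\|A^*\phi_n\|\le cn^\nu$ for some $\nu\ge0$.
\item[(C)] $\Sigma\equiv\{C\}$ with $0\ne C\in\mathcal L_2$, and $D(A)\cap\Ran C$ is dense in $\Ran C$.
\item[($\sigma$)] $\Sigma$ has a bounded Borel selection $\sigma:I\times X\to\mathcal L_2$ that is Fr\'echet differentiable in $x$. The derivative is bounded, and is Lipschitz in $x$, uniformly in $t$.
\item[(Q$_\kappa$)] $\Sigma\equiv\{C\}$ with $0\ne C\in\mathcal L_2$, and $\kappa\in(0,1]$. There is $c$ such that, for all small $t>0$, some two-dimensional subspace $E_t\subset X$ satisfies
\[
\sup_{r\le t}\|T^*(r)e-e\|+\|B^*e\|+\|C^*e\|\le c\,t^\kappa\|e\|,\qquad e\in E_t .
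\]
\end{itemize}
When $\Ran B$ is closed, its codimension is $\dim N$, and $B$ has a bounded right inverse $B^\dagger:\Ran B\to U$.

\section{Approximate Controllability Results}

\begin{theorem}\label{main}
Assume (B).
\begin{itemize}
\item[(i)] Assume also (C). Then \eqref{HV} is approximately controllable for every admissible $F$ if and only if (L) and \eqref{rank} hold.
\item[(ii)] Problem \eqref{HV} is approximately controllable for every admissible $F$ and every $\Sigma$ satisfying ($\sigma$) if and only if (L) holds and $\operatorname{codim}\Ran B\le1$.
\item[(iii)] Let $\Sigma\equiv\{C\}$ with $C\neq0$, and suppose that \eqref{rank} fails. Then there is an admissible $F$ for which no control admits a solution with $x_0=0$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{obstacle}
Assume (Q$_\kappa$). Let $O\subset X$ be open and let $\epsilon>0$. There is an admissible $F$, with $\int_I\eta\le\epsilon$ and $\partial F(t,x)=\{0\}$ for $x\notin O$, such that
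\[
P\big(q(a)\in O\big)=0
\]
for every initial state, every control and every corresponding solution $q$. If $\kappa>1/2$, one can also arrange $\sup_I\eta\le\epsilon$. If $O$ is a ball or $O=X$, one can take $F(t,\cdot)$ of class $C^\infty$ for every $t$.
\end{theorem}

\subsection{Construction of controlled solutions}

The sufficiency part of Theorem \ref{main} rests on the following property.
\begin{itemize}
\item[(P)] There is a constant $K$ with the following property. Let $s\in[0,a)$, $\bar x\in L^2_{\mathcal F_s}(\Omega,X)$ and $v\in L^2_{\mathcal F_s}(\Omega,L^2(s,a;U))$. Then some control $u$ admits a solution $q$ on $[s,a]$ with $q(s)=\bar x$ and
\[
\E\Big\|q(a)-T(a-s)\bar x-\int_s^aT(a-r)Bv(r)\,dr\Big\|^2\le K(a-s).
\]
\end{itemize}

\begin{proposition}\label{codimone}
Let $\Ran B$ be closed and of codimension at most one. If $F$ is admissible and ($\sigma$) holds, then (P) holds.
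\end{proposition}

\begin{proof}
Choose a unit vector $e$ with $e^\perp\subset\Ran B$. We use the control to keep the state on a curve carried by the noise. The motion along this curve is a scalar problem.

\medskip\noindent\textbf{(STEP-I)} \emph{The curve.} Suppose that $q$ has been constructed up to a stopping time $\rho\in[s,a]$. For $|z|\le1$, let $Y(\cdot,z)$ solve
\[
dY=(AY+Bv)dt+\sigma(t,Y)dW,\qquad Y(\rho,z)=q(\rho)+ze .
\]
By Lemma \ref{flow}, $Y$ and $J=\partial_zY$ are continuous in $(t,z)$. Put
\[
\rho^+=a\wedge\inf\Big\{t\ge\rho:\ \sup_{|z|\le1}\|J(t,z)-e\|\ge\tfrac12\ \text{ or }\int_\rho^t\gamma\ge\tfrac12\Big\}.
\]
On $[\rho,\rho^+]$ we have $\|J\|\le3/2$ and $\mu:=\langle J,e\rangle\ge1/2$.

\medskip\noindent\textbf{(STEP-II)} \emph{The scalar inclusion.} On this interval put
\[
b^\pm(t,z)=\pm F^0(t,Y(t,z);\pm e)/\mu(t,z).
\]
Then $-2\gamma\le b^-\le b^+$, and $b^-$ is lower semicontinuous in $z$. Define
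\[
b_n(t,z)=\sup\Big\{\frac{F(t,x+\lambda e)-F(t,x)}{\lambda\,\mu(t,y)}-n\gamma(t)\big(|z-y|+\|x-Y(t,y)\|\big)\Big\},
\]
where $x\in X$, $|y|\le1$ and $0<\lambda<1/n$. By continuity, countable dense sets of parameters give the same supremum. Hence $b_n$ is progressively measurable. It is $n\gamma(t)$-Lipschitz in $z$, and $b^+\le b_{n+1}\le b_n\le2\gamma$ for $|z|\le1$.

If $z_n\to z$ in $[-1,1]$, the penalty stays bounded along almost maximizing parameters for $b_n(t,z_n)$. These parameters therefore converge to $(Y(t,z),z,0)$, and
\begin{equation}\label{limsup}
b^-(t,z)\le\liminf_n b_n(t,z_n)\le\limsup_n b_n(t,z_n)\le b^+(t,z).
\end{equation}

Solve $z_n'=b_n(t,z_n)$, $z_n(\rho)=0$, pathwise on $[\rho,\rho^+]$. The solutions are adapted, satisfy $|z_n'|\le2\gamma$, and so stay in $[-1,1]$. By comparison they decrease to an adapted, absolutely continuous process $z$. Fatou's lemma on arbitrary subintervals and \eqref{limsup} give
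\[
b^-(t,z(t))\le z'(t)\le b^+(t,z(t))\quad\text{almost everywhere.}
\]

\medskip\noindent\textbf{(STEP-III)} \emph{The control.} Put $q(t)=Y(t,z(t))$ on $[\rho,\rho^+]$, and evaluate $J$ and $\mu$ at $(t,z(t))$. By \eqref{interval} and Aumann's theorem, applied on the progressive $\sigma$-field, there is a progressively measurable $f(t)\in\partial F(t,q(t))$ with $\langle f,e\rangle=\mu z'$. Then $Jz'-f\in e^\perp$, so we may set $u=v+B^\dagger(Jz'-f)$. Lemma \ref{flow}(ii) gives
\[
dq=(Aq+Bv+Jz')dt+\sigma(t,q)dW=(Aq+Bu+f)dt+\sigma(t,q)dW .
\]
Moreover,
\begin{equation}\label{force}
\|Bu+f-Bv\|\le3\gamma,\qquad \|u-v\|\le4\|B^\dagger\|\gamma .
\end{equation}

\medskip\noindent\textbf{(STEP-IV)} \emph{Iteration.} Put $\rho_0=s$ and $\rho_{i+1}=\rho_i^+$. Let $\delta$ be so small that $\|T(r)e-e\|\le1/4$ for $r\le\delta$ and $\int\gamma<1/2$ over every interval of length at most $\delta$. Lemma \ref{flow}(i) gives
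\[
P(\rho_{i+1}<a,\ \rho_{i+1}-\rho_i\le\delta)\le c\delta^2
\]
uniformly in $i$. If all $\rho_i$ are less than $a$, these events occur for all large $i$. By Fatou's lemma this has probability at most $c\delta^2$ for every small $\delta$, and hence probability zero.

Thus the construction reaches $a$ after finitely many steps, almost surely. By \eqref{force}, $u$ is square integrable. The estimate in (P) follows from \eqref{mild}, \eqref{force} and the boundedness of $\sigma$.
\end{proof}

\begin{proposition}\label{span}
Let $\Ran B$ be closed, assume (C), and let $\Ran B+\Ran C=X$. Then (P) holds for every admissible $F$.
\end{proposition}

\begin{proof}
Let $P_N$ be the orthogonal projection onto $N$. The compact operator $P_NC$ maps onto $N$, so $d=\dim N<\infty$. By Proposition \ref{codimone} we may assume $d\ge2$. The subspace $P_N(D(A)\cap\Ran C)$ is dense in $N$ and therefore equals $N$. Hence there is a $d$-dimensional subspace of $\mathcal K$, which we identify with $\R^d$, such that the restriction $C_1$ of $C$ to it satisfies
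\[
\Ran C_1\subset D(A),\qquad X=\Ran B\oplus\Ran C_1 .
\]
Let $\Pi:X\to\R^d$ be the bounded operator with $x-C_1\Pi x\in\Ran B$. On $[s,a]$ write $C\,dW=C_1d\beta+C_2dW_2$, where $\beta$ and $W_2$ are the components of $W-W(s)$ in $\R^d$ and in its orthogonal complement. The process
\[
y(t)=T(t-s)\bar x+\int_s^tT(t-r)Bv\,dr+\int_s^tT(t-r)C_2\,dW_2
\]
is continuous, adapted and independent of $\beta$. By Lemma \ref{parameter}, the equation
\[
dz=\Pi\big(AC_1z+f_0(t,y+C_1z)\big)dt+d\beta,\qquad z(s)=0,
\]
has an adapted solution. Gronwall's lemma gives $\E|z(t)|^2\le c(t-s)$, with $c$ independent of $s,\bar x,v$. Put
\[
q=y+C_1z,\qquad f=f_0(t,q),\qquad u=v-B^\dagger(\mathrm{Id}-C_1\Pi)(AC_1z+f).
\]
Then $u$ is square integrable and $d(C_1z)=\big(AC_1z+f+B(u-v)\big)dt+C_1d\beta$. Thus $q$ is a solution, and the bound on $z$ gives (P).
\end{proof}

\subsection{Proof of Theorem \ref{obstacle}}

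The superpotential makes the state carry out a recursion on time intervals that shrink to a time $s$ from the right. At each stage it reads an integer stored in one direction, combines it with new noise, and stores the result in another direction. Different inputs almost never give the same output, whatever the control does. The output therefore depends on arbitrarily short initial stretches of the noise, which is impossible in a Wiener filtration.

\medskip\noindent\textbf{(STEP-I)} \emph{The recursion.} All indices $k$ below are large. Choose primes $p_k\in[k^4,2k^4]$, so that $p_{k+1}^2\le p_k^3$. An integer $0\le n<p_{k+1}^2$ then has three digits $d_0,d_1,d_2$ in base $p_k$. For $0\le\xi<p_k$ put
\[
\Phi_k(n,\xi)=\xi+p_k\big((d_0+d_1\xi+d_2\xi^2)\bmod p_k\big)\in\{0,\dots,p_k^2-1\}.
\]
Extend $\Phi_k$ to $\Z^2$ with periods $p_{k+1}^2$ and $p_k$. It has two properties.
\begin{itemize}
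\item[($\Phi$1)] $\Phi_k(n,\xi)\equiv\xi\pmod{p_k}$.
\item[($\Phi$2)] If $n\not\equiv\hat n\pmod{p_{k+1}^2}$, there are at most two residues $\xi$ for which $\Phi_k(n,\xi)=\Phi_k(\hat n,\hat\xi)$ for some $\hat\xi$.
\end{itemize}
Indeed, equality in ($\Phi$2) forces $\xi\equiv\hat\xi$. This residue is then a root of a nonzero polynomial of degree at most two over $\Z/p_k\Z$.

\medskip\noindent\textbf{(STEP-II)} \emph{The superpotential near one time.} Fix $s\in[0,a)$ and put
\begin{gather*}
\tau_k=2^{-k},\qquad t_k=s+\tau_k,\qquad t_k^-=t_k-k^{-28}\tau_k,\\
\delta_k=k^{-8},\qquad r_k=k^{10}\tau_k^{\kappa+1/2},\qquad \lambda_k=\frac{2p_k^2}{t_k-t_k^-}.
\end{gather*}
The spaces $E_t$ are two-dimensional, so we can choose successively unit vectors $e_k\in E_{\tau_{k-1}}$ with $e_{k+1}\perp e_k$. For $s\le t\le t_{k-1}$ put $e_k(t)=T^*(t_{k-1}-t)e_k$. By (Q$_\kappa$),
\begin{equation}\label{quiet}
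\|e_k(t)-e_k\|+\|B^*e_k(t)\|+\|C^*e_k(t)\|\le c\tau_k^\kappa .
\end{equation}
Since $C\ne0$ and $D(A^*)$ is dense, there is $g\in D(A^*)$ with $\|C^*g\|=1$. Define
\[
Z_k(t,x)=r_k^{-1}\langle x,e_k(t)\rangle,\qquad Y_k(x)=p_k\tau_k^{-1/2}\langle x,g\rangle .
\]

Let $\Psi_k:\R^2\to\R$ be the convolution of $(z,y)\mapsto\Phi_k(\lfloor z\rfloor,\lfloor y\rfloor)+\frac12$ with a standard mollifier supported in $[-\delta_k,\delta_k]^2$. Then $|\nabla\Psi_k|\le cp_k^2/\delta_k$. Let $V_k$ be smooth, even and $p_k^2$-periodic, with
\[
V_k(0)=0,\qquad |V_k'|\le1,\qquad V_k'=-1\ \text{ on }[\delta_k,\tfrac12p_k^2-\delta_k].
\]
For $t\in(t_k^-,t_k]$ set
\[
H_k(t,x)=\lambda_kr_k^2\,V_k\Big(Z_k(t,x)-\Psi_k\big(Z_{k+1}(t,x)+\tfrac14\sin(2\pi Y_k(x)),\,Y_k(x)\big)\Big),
\]
and set $H_k(t,\cdot)=0$ at all other times. Up to powers of $k$, we have $\lambda_k\sim\tau_k^{-1}$, and the gradient of the argument of $V_k$ is bounded by $r_k^{-1}$. Hence, for some exponent $c$,
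\begin{equation}\label{size}
|H_k|+\|\nabla_xH_k\|\le k^c\,\tau_k^{\kappa-1/2}.
\end{equation}
Put $H^{s,m}=\sum_{k\ge m}H_k$. The summands have disjoint supports in time, contained in $(s,t_m]$. Steps III--V prove the following.

\medskip\noindent\emph{Claim. Let $O'$ be open, and let an admissible $F$ agree with $H^{s,m}$ on $(s,t_m]\times O'$. Then, for every solution $q$, the event $\Omega_0=\{q(s)\in O'\}$ is null.}

\medskip\noindent\textbf{(STEP-III)} \emph{The effect of control and noise.} Let $q,u,f$ satisfy \eqref{mild}. Write $Z_k(t)$ and $Y_k(t)$ for the values along $q$. On $\Omega_0$, continuity of $q$ gives $f(t)=\nabla_xH_k(t,q(t))$ almost everywhere on $[t_{k+1},t_k]$ for all large $k$. By \eqref{mild},
\[
Z_k(t)=Z_k(s)+r_k^{-1}\int_s^t\langle f(r),e_k(r)\rangle dr+D_k(t),\qquad s\le t\le t_{k-1},
\]
where
\[
r_kD_k(t)=\int_s^t\langle u(r),B^*e_k(r)\rangle dr+\int_s^t\langle C^*e_k(r),dW(r)\rangle .
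\]
The process $w=\langle q,g\rangle$ satisfies $dw=h\,dt+d\beta$. Here $\beta$ is a standard Brownian motion, and $h=\langle q,A^*g\rangle+\langle Bu+f,g\rangle\in L^2_{\mathbb F}(I,\R)$.

Put $y_k=Y_k(t_k^-)$. The inequalities of Cauchy--Schwarz and Doob, together with \eqref{quiet}, give
\[
\E\sup_{[s,t_{k-1}]}|D_k|+\E\sup_{[t_k^-,t_k]}|Y_k-y_k|\le c\,r_k^{-1}\tau_k^{\kappa+1/2}+c\,p_kk^{-14}\le ck^{-10}.
\]
The constant depends on the solution but not on $k$. Since $\sum k^{-10}/\delta_k<\infty$,
\begin{equation}\label{small}
\sup_{[s,t_{k-1}]}|D_k|+\sup_{[t_k^-,t_k]}|Y_k-y_k|=o(\delta_k)\quad\text{almost surely.}
\end{equation}

On a product extension of $\Omega$, take an independent copy $\widetilde W$ of $W$ and put $\mathcal G_t=\mathcal F_t\vee\sigma(\widetilde W)$. The \emph{density} of a periodic subset of $\R$ is the fraction of a period that it occupies. Since $t_k^--t_{k+1}\ge\tau_k/4$, Lemma \ref{spread} applies to $w$ on $[t_{k+1},t_k^-]$ with period $\sqrt{\tau_k}$. It gives
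\begin{equation}\label{anti}
P\Big(y_k\in\Lambda,\ \int_s^{t_k}h^2\le1\Big)\le3\sqrt{c_0}\,k^{-2}
\end{equation}
for every $\mathcal G_{t_{k+1}}$-measurable, $p_k$-periodic random set $\Lambda$ of density at most $c_0k^{-4}$.

\medskip\noindent\textbf{(STEP-IV)} \emph{Every solution obeys the recursion.} Define
\[
n_k=\lfloor Z_k(t_k)\rfloor\bmod p_k^2,\qquad \xi_k=\lfloor y_k\rfloor\bmod p_k .
\]
We show that, almost surely on $\Omega_0$,
\begin{equation}\label{rec}
n_k=\Phi_k(n_{k+1},\xi_k)
\end{equation}
for all large $k$. Let $\Lambda_k$ be the set of $y\in\R$ satisfying at least one of the conditions
\begin{itemize}
\item[(a)] $\dist(y,\Z)\le2\delta_k$;
\item[(b)] $\dist\big(Z_{k+1}(t_{k+1})+\frac14\sin(2\pi y),\Z\big)\le2\delta_k$;
\item[(c)] $\lfloor y\rfloor\equiv\lfloor Z_k(t_{k+1})-\frac12p_k^2\rfloor\pmod{p_k}$.
\end{itemize}
These sets have densities at most $4\delta_k$, $c\sqrt{\delta_k}$ and $1/p_k$, all of which are $O(k^{-4})$. Also $\int_s^{t_k}h^2\to0$. By \eqref{anti} and the Borel--Cantelli lemma, almost surely $y_k\notin\Lambda_k$ for all large $k$. Fix such an outcome in $\Omega_0$ that also satisfies \eqref{small}, and let $k$ be large.

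On $[t_{k+1},t_k^-]$ we have $f=0$. On $[t_k^-,t_k]$ consider
\[
\alpha(t)=\big(Z_{k+1}(t)+\tfrac14\sin(2\pi Y_k(t)),\,Y_k(t)\big),\qquad
\alpha_0=\big(Z_{k+1}(t_{k+1})+\tfrac14\sin(2\pi y_k),\,y_k\big).
\]
Since (a) and (b) fail, $\Psi_k$ is constant on the open square with centre $\alpha_0$ and half-side $\delta_k$. Its value there is
\[
\theta=\Phi_k\big(\lfloor Z_{k+1}(t_{k+1})+\tfrac14\sin(2\pi y_k)\rfloor,\xi_k\big)+\tfrac12 .
\]
By \eqref{small}, $\alpha(t_k^-)$ lies in this square. As long as $\alpha(t)$ remains there,
\[
f(t)=\lambda_kr_kV_k'(Z_k(t)-\theta)\,e_k(t).
\]
By \eqref{quiet} and $e_k\perp e_{k+1}$, the total contribution of this force to $Z_{k+1}$ is at most
\[
2p_k^2\,\frac{r_k}{r_{k+1}}\,\sup_t|\langle e_k(t),e_{k+1}(t)\rangle|\le ck^8\tau_k^\kappa=o(\delta_k).
\]
Together with \eqref{small}, this gives $|\alpha(t)-\alpha_0|=o(\delta_k)$ up to the exit time. Hence $\alpha$ stays in the square on all of $[t_k^-,t_k]$.

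On this interval, $\zeta(t)=Z_k(t)-\theta-D_k(t)+D_k(t_{k+1})$ therefore solves
\[
\zeta'=\lambda_k\|e_k(t)\|^2V_k'(\zeta),\qquad \zeta(t_k^-)=Z_k(t_{k+1})-\theta .
\]
If $\zeta(t_k^-)$ were at distance less than $\frac12$ from $\frac12p_k^2+p_k^2\Z$, then (c) would hold for $y_k$, by ($\Phi$1). So $\dist(\zeta,p_k^2\Z)$ is initially at most $\frac12p_k^2-\frac12$. It decreases at a rate of at least $\lambda_k/2$ whenever it lies in $[\delta_k,\frac12p_k^2-\delta_k]$. Since $\lambda_k(t_k-t_k^-)/2=p_k^2$, it is at most $\delta_k$ at time $t_k$. Thus
\[
\dist\big(Z_k(t_k),\theta+p_k^2\Z\big)\le2\delta_k ,
\]
and $n_k=\theta-\frac12$. The same conclusion for $k+1$ places $Z_{k+1}(t_{k+1})$ within $2\delta_{k+1}<\frac14$ of $\frac12+\Z$. The sine term in $\theta$ therefore does not change the integer part, and \eqref{rec} follows.

\medskip\noindent\textbf{(STEP-V)} \emph{Resampling.} Let $\Omega_j$ be the part of $\Omega_0$ on which \eqref{rec} holds for all $k\ge j$ and $\int_s^{t_j}h^2\le1$. Then $P(\Omega_0\setminus\Omega_j)\to0$.

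For $l>j$, let $\widehat W$ have the increments of $\widetilde W$ on $[s,t_l]$ and those of $W$ elsewhere. All variables and events of Step IV, and the events $\Omega_j$, are functionals of $W$. A hat denotes the same functional evaluated at $\widehat W$. Then $\widehat\Omega_0=\Omega_0$, the variable $\hat n_k$ is $\mathcal G_{t_k}$-measurable, and $\hat n_l$ is even $\mathcal G_s$-measurable.

On $\Omega_j\cap\widehat\Omega_j\cap\{n_j=\hat n_j\}$ one of two things happens.
\begin{itemize}
\item We have $n_l=\hat n_l$. Then $\xi_l\equiv\hat n_l\pmod{p_l}$ by ($\Phi$1).
\item For some $j\le k<l$, we have $n_{k+1}\ne\hat n_{k+1}$ and $n_k=\hat n_k$. By ($\Phi$2), $\xi_k$ is then one of at most two residues determined by $n_{k+1}$ and $\hat n_{k+1}$.
\end{itemize}
In both cases some $y_k$ with $j\le k\le l$ falls in a prescribed $\mathcal G_{t_{k+1}}$-measurable, $p_k$-periodic set of density at most $2/p_k$. By \eqref{anti},
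\[
P(\Omega_0)\le2P(\Omega_0\setminus\Omega_j)+P(n_j\ne\hat n_j)+3\sqrt2\sum_{k\ge j}k^{-2}.
\]
By Lemma \ref{resample}, the middle term tends to zero as $l\to\infty$. Letting then $j\to\infty$ proves the Claim.

\medskip\noindent\textbf{(STEP-VI)} \emph{Conclusion.} Take $s_1<s_2<\dots$ in $[0,a)$ with $s_i\to a$. Put
\[
O_i=\{x:\dist(x,X\setminus O)>1/i\},
\]
with $O_i=X$ if $O=X$. Choose Lipschitz functions $\chi_i:X\to[0,1]$ equal to $1$ on $O_i$ and to $0$ outside $O_{2i}$. They can be taken smooth when $O$ is a ball or $X$. Set
\[
F(t,x)=\sum_{i\ge1}\chi_i(x)H^{s_i,m_i}(t,x).
\]
By \eqref{size}, the squared Lipschitz constant of the $i$th term has time integral at most $c_i\sum_{k\ge m_i}k^{2c}\tau_k^{2\kappa}$. Choose $m_i$ so large that this is at most $2^{-i}\epsilon$ and that $s_i+\tau_{m_i-1}<s_{i+1}$. If $\kappa>1/2$, the right side of \eqref{size} tends to zero, so we can also make the squared Lipschitz constant at most $\epsilon$ at all times.

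The terms have disjoint supports in time, so $F$ is admissible and has the stated bounds, support and smoothness. By the Claim, almost surely $q(s_i)\notin O_i$ for all $i$. If $q(a)\in O$, continuity would give $q(s_i)\in O_i$ for large $i$. Hence $P(q(a)\in O)=0$. \qed

\subsection{The case of a single noiseless direction}

Condition \eqref{rank} can also fail when only one uncontrolled direction is free of noise. This case needs a different superpotential.

\begin{proposition}\label{onequiet}
Let $\Sigma\equiv\{C\}$. Suppose that $e,g\in N\cap D(A^*)$ are orthonormal, with $C^*e=0$ and $C^*g\ne0$. Then there is an admissible $F$ for which no control admits a solution with $x_0=0$.
\end{proposition}

\begin{proof}
\textbf{(STEP-I)} \emph{The superpotential.} In this proof put
\[
\tau_k=2^{-2^k},\qquad \ell_k=\tau_k^{9/10},\qquad s_k=5\tau_k+\tau_k^3 .
\]
We drop the index $k$ from $\tau$ and $\ell$. Note that $\tau_{k+1}=\tau^2$. Let $[\,\cdot\,]_R$ denote truncation to $[-R,R]$. Let $\psi:\R\to[0,1]$ be Lipschitz, equal to $1$ on $(-\infty,-\frac14]$ and to $0$ on $[\frac14,\infty)$. With $z=\langle x,e\rangle$ and $w=\langle x,g\rangle$, define for all large $k$
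\[
F(t,x)=\begin{cases}
\tau^{-1/4}|z|, & s_{k+1}<t\le\tau,\\
\tau^{-1/10}\,\psi(\tau^{-3/4}z)\,[w]_{\tau^{2/5}}, & \tau<t\le2\tau,\\
-\tau^{-1/4}|z|, & 2\tau<t\le5\tau,\\
\tau^{-1/4}\,[z]_\ell\,\sin(\pi w/\ell), & 5\tau<t\le s_k .
\end{cases}
\]
Set $F=0$ at all other times. On $(s_{k+1},s_k]$ the Lipschitz constant is at most $c\tau^{-9/20}$. Since $\sum\tau_k^{1/10}<\infty$, $F$ is admissible.

Suppose that $q$ is a solution with $q(0)=0$, and let $z(t),w(t)$ be its two coordinates. Then
\[
z'=\langle f,e\rangle+\langle q,A^*e\rangle,\qquad
dw=\big(\langle f,g\rangle+\langle q,A^*g\rangle\big)dt+d\beta ,
\]
where $\beta$ is a nonzero multiple of a Brownian motion. The pathwise assertions below hold almost surely for all large $k$.

Near $t=0$, the two terms containing $A^*$ are bounded by $1$, because $q$ is continuous. Also $\int_0^{s_k}\|f\|\le c\tau^{11/20}$, and $\beta$ is H\"older continuous with exponent $0.49$. Hence
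\begin{equation}\label{apriori}
|z(s_{k+1})|\le\tau,\qquad |w(s_{k+1})|\le\tau^{19/20},\qquad \sup_{t\le2\tau}|w(t)|<\tau^{2/5}.
\end{equation}

\medskip\noindent\textbf{(STEP-II)} \emph{A sign is stored.} By \eqref{apriori}, $|z(\tau)|\le\tau^{3/4}+2\tau$. On $(\tau,2\tau]$ we have $|z'|\le1$ whenever $|z|>\frac14\tau^{3/4}$. Thus $|z(2\tau)|\le2\tau^{3/4}$. On $(2\tau,5\tau]$, the quantity $|z|$ decreases at a rate of at least $\tau^{-1/4}-1$ whenever it is nonzero. Therefore $z(5\tau)=0$.

Put $\Theta_k=w(2\tau)+\beta(5\tau)-\beta(2\tau)$. Lemma \ref{spread} with $h=0$ and the Borel--Cantelli lemma give
\begin{equation}\label{margin}
|\sin(\pi\Theta_k/\ell)|>\tau^{1/40}.
\end{equation}
Since $\langle f,g\rangle=0$ on $(2\tau,5\tau]$, we have $w=\Theta_k+O(\tau)$ throughout $[5\tau,s_k]$. On this interval $|z|<\ell$, so
\[
z'=\tau^{-1/4}\big(\sin(\pi\Theta_k/\ell)+O(\tau^{1/10})\big).
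\]
By \eqref{margin},
\[
\varepsilon_k:=\sgn z(s_k)=\sgn\sin(\pi\Theta_k/\ell)\ne0 .
\]

\medskip\noindent\textbf{(STEP-III)} \emph{The sign is transmitted.} Step II for $k+1$ gives $z(s_{k+1})\ne0$. On $(s_{k+1},\tau]$ the force is repulsive, so $\varepsilon_{k+1}z(\tau)\ge\frac12\tau^{3/4}$. Hence $\varepsilon_{k+1}z>\frac14\tau^{3/4}$ on $[\tau,2\tau]$. By \eqref{apriori}, on this interval $\langle f,g\rangle=\tau^{-1/10}\mathbf 1_{\{\varepsilon_{k+1}=-1\}}$. On $(s_{k+1},\tau]$ we have $\langle f,g\rangle=0$. With $\Delta_k=\beta(5\tau)-\beta(s_{k+1})$, it follows that
\[
\Theta_k=\Delta_k+\ell\,\mathbf 1_{\{\varepsilon_{k+1}=-1\}}+O(\tau^{19/20}).
\]
The error divided by $\ell$ is $o(\tau^{1/40})$. So \eqref{margin} yields
\begin{equation}\label{signs}
\varepsilon_k=\varepsilon_{k+1}\xi_k\ne0,\qquad \xi_k=\sgn\sin(\pi\Delta_k/\ell_k).
\end{equation}
Each $\xi_k$ is a symmetric sign determined by the increments of $W$ on $[s_{k+1},s_k]$.

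\medskip\noindent\textbf{(STEP-IV)} \emph{Resampling.} Let $\Omega_j$ be the event that \eqref{signs} holds for all $k\ge j$, so that $P(\Omega_j)\to1$. For $l>j$, resample the increments of $W$ on $[0,s_l]$, and use hats as before. Then $\hat\xi_k=\xi_k$ for $j\le k<l$. On $\Omega_j\cap\widehat\Omega_j$ we therefore have
\[
\varepsilon_j\hat\varepsilon_j=\varepsilon_{l+1}\hat\varepsilon_{l+1}\hat\xi_l\,\xi_l .
\]
The right side has mean zero, because $\xi_l$ is independent of the other factors. Hence $\E[\varepsilon_j\hat\varepsilon_j]\le4P(\Omega\setminus\Omega_j)$. By Lemma \ref{resample}, the left side tends to $\E\varepsilon_j^2\ge P(\Omega_j)$ as $l\to\infty$. For large $j$ this is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\textbf{(STEP-I)} \emph{Sufficiency in (i) and (ii).} Proposition \ref{codimone} or Proposition \ref{span} gives (P). Let $x_0$ and $x_1$ be given. The Wiener filtration is left continuous, so $x_\delta=\E[x_1\mid\mathcal F_{a-\delta}]\to x_1$ in $L^2$ as $\delta\downarrow0$.

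Fix $\delta\in(0,a)$. Property (P) with $s=0$ and $v=0$ gives a control and a solution $q$ from $x_0$, which we keep on $[0,a-\delta]$. For $\alpha>0$ put
\[
\vartheta=x_\delta-T(\delta)q(a-\delta),\qquad v(t)=B^*T^*(a-t)(\alpha+G_\delta)^{-1}\vartheta .
\]
This $v$ is $\mathcal F_{a-\delta}$-measurable, and
\[
T(\delta)q(a-\delta)+\int_{a-\delta}^aT(a-r)Bv(r)\,dr=x_\delta-\alpha(\alpha+G_\delta)^{-1}\vartheta .
\]
Continue $q$ on $[a-\delta,a]$ by (P). Then
\[
\|q(a)-x_1\|_{L^2}\le\sqrt{K\delta}+\|x_\delta-x_1\|_{L^2}+\|\alpha(\alpha+G_\delta)^{-1}\vartheta\|_{L^2}.
\]
Choose first $\delta$ and then $\alpha$. By \eqref{gram} and dominated convergence, the right side can be made arbitrarily small.

\medskip\noindent\textbf{(STEP-II)} \emph{Proof of (iii).} Suppose first that $\dim N=\infty$. Since $\sum_n\|C^*\phi_n\|^2\le\|C\|_{\mathcal L_2}^2$, two of the vectors $\phi_1,\dots,\phi_{n+1}$ satisfy $\|C^*\phi\|\le cn^{-1/2}$. On their span, the left side in (Q$_\kappa$) is at most $c(tn^\nu+n^{-1/2})\|e\|$. The choice $n=\lceil t^{-2/(2\nu+1)}\rceil$ gives (Q$_\kappa$) with $\kappa=1/(2\nu+1)$. Now apply Theorem \ref{obstacle} with $O=X$.

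Suppose next that $\dim N<\infty$. Then $\Ran B+\Ran C=X$ holds exactly when $C^*$ is injective on $N$. Since \eqref{rank} fails, there are orthonormal $e,g\in N\subset D(A^*)$ with $C^*e=0$. If $C^*g=0$, their span satisfies (Q$_1$), and Theorem \ref{obstacle} applies again. If $C^*g\ne0$, Proposition \ref{onequiet} applies.

\medskip\noindent\textbf{(STEP-III)} \emph{Necessity in (i) and (ii).} Part (iii) shows that \eqref{rank} is necessary in (i). If $\dim N\ge2$, then \eqref{rank} fails for every $C$ of rank one, and $\Sigma\equiv\{C\}$ satisfies ($\sigma$). So $\dim N\le1$ is necessary in (ii).

Finally, suppose that (L) fails for some $\delta$ and some $x\ne0$. Take $F=0$ and $\Sigma\equiv\{C\}$. For every control,
\[
\langle q(a),x\rangle-\int_{a-\delta}^a\langle C^*T^*(a-r)x,dW(r)\rangle=\langle T(\delta)q(a-\delta),x\rangle
\]
is $\mathcal F_{a-\delta}$-measurable. Thus $\langle q(a),x\rangle$ lies in a fixed proper closed affine subspace of $L^2_{\mathcal F_a}(\Omega,\R)$, and approximate controllability fails. \qed

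\begin{remark}
The operator $C$ may have a kernel. The negative results therefore remain true if states and controls may use countably many additional independent Brownian motions. They do not concern martingale solutions on general filtrations, such as those of \cite{JKR}. The positive results need the selection in ($\sigma$), and we make no claim for multimaps $\Sigma$ that merely have a closed graph.
\end{remark}

\section{Application}

Consider the temperature of a rod whose ends are held at zero:
\begin{equation}\label{heat}
dq\in\big(\partial_{\theta\theta}q+Bu+\partial F(t,q)\big)dt+\Sigma(t,q)\,dW,\qquad q(t,0)=q(t,\pi)=0 .
\end{equation}
Here $X=L^2(0,\pi)$ and $A=A^*=\partial_{\theta\theta}$ with $D(A)=H^2\cap H_0^1$. The functions $w_n(\theta)=\sqrt{2/\pi}\sin(n\theta)$ form an orthonormal basis with $T(t)w_n=e^{-n^2t}w_n$, so the semigroup is compact. Condition (L) holds for each of the four actuators below.

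\medskip\noindent\textbf{(a) Heating a subinterval.} Let $B$ be multiplication by the indicator of a nonempty open interval $D_0\subsetneq(0,\pi)$. Condition (L) holds because $T(r)x$ is real analytic in $\theta$ for $r>0$.

Outside $D_0$, choose disjoint intervals with lengths proportional to $n^{-2}$. Let $\phi_n$ be normalized rescalings of a fixed smooth bump to these intervals. Then $\|A\phi_n\|\le cn^4$, so (B) holds with $\dim N=\infty$. By Step II of the proof of Theorem \ref{main}, (Q$_{1/9}$) holds for every $C\ne0$, including those with injective covariance. Theorem \ref{obstacle} shows that any open set of temperature profiles can be made unreachable.

\medskip\noindent\textbf{(b) An injective actuator with dense range.} Let $B=(-A)^{-\alpha}$ with $\alpha>0$. Then (L) holds and $N=\{0\}$. Given $C\neq 0$, put $n=\lceil t^{-1/4}\rceil$. Two of the vectors $w_n,\dots,w_{2n}$ satisfy $\|C^*w\|\le cn^{-1/2}$. Their span gives (Q$_\kappa$) with $\kappa=\min(\alpha/2,1/8)$, so the transfer principle fails. Thus invertibility of $B$ in \cite{KDP} cannot be weakened to injectivity and dense range, and closedness cannot be dropped from (B).

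\medskip\noindent\textbf{(c) One missing direction.} Let $U$ be the closed span of $\{w_n:n\ge2\}$, and let
\[
Bu=2\langle u,w_2\rangle w_1+u .
\]
This operator is a standard example in the subject; see Naito \cite{N}. Its range is $(w_1-2w_2)^\perp$. Suppose that $T(r)x\in N$ for all small $r$. Then $\langle x,w_n\rangle=0$ for $n\ge3$, and $2e^{-r}\langle x,w_1\rangle+e^{-4r}\langle x,w_2\rangle=0$. Hence $x=0$, and (L) holds.

By Theorem \ref{main}(ii), \eqref{heat} is approximately controllable for every admissible $F$ and every $\Sigma$ satisfying ($\sigma$). This includes $F(x)=-\int_0^\pi j(x(\theta))\,d\theta$ for any Lipschitz $j$, and in particular the thermostat law of \cite{KDP}.

\medskip\noindent\textbf{(d) Two missing directions.} Let $B$ be the orthogonal projection with kernel
\[
N=\operatorname{span}\{w_1-2w_2,\ w_3-2w_4\}.
\]
Condition (L) follows as in (c). Let $\Sigma\equiv\{C\}$ with $\Ran C=\R w_5$. Then (Q$_1$) holds with $E_t=N$.

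Take an open ball $O$ disjoint from $\R w_5$. Theorem \ref{obstacle} gives a superpotential that is smooth in the state, has a gradient as uniformly small as we wish, and prevents every solution from ending in $O$. This gradient vanishes on $\R w_5$, so the linear Ornstein--Uhlenbeck process is still a solution for $x_0=0$ and $u=0$. Thus controllability can fail even though the uncontrolled problem has a solution.

\medskip
The superpotentials in (a), (b) and (d) depend on time and are nonlocal in $\theta$. We do not claim such counterexamples for scalar pointwise laws.

\section{Appendix}

\begin{lemma}\label{flow}
Let $\sigma$ be as in ($\sigma$), and let $v\in L^2_{\mathbb F}(I,U)$. Let $\rho\le a$ be a stopping time, let $\bar x$ be $\mathcal F_\rho$-measurable, and let $\|e\|=1$. For $|z|\le1$, let $Y(\cdot,z)$ solve $dY=(AY+Bv)dt+\sigma(t,Y)dW$ with $Y(\rho,z)=\bar x+ze$. There is a version for which $Y$ and $J=\partial_zY$ are continuous in $(t,z)$, and the following hold.
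\begin{itemize}
\item[(i)] With $c$ independent of $\rho$, $\bar x$, $v$ and $\delta\in(0,a]$,
\[
\E\sup_{|z|\le1}\ \sup_{\rho\le t\le(\rho+\delta)\wedge a}\|J(t,z)-T(t-\rho)e\|^4\le c\delta^2 .
\]
\item[(ii)] Let $z(\cdot)$ be adapted and absolutely continuous, with values in $[-1,1]$. Then $q(t)=Y(t,z(t))$ satisfies, when tested against $D(A^*)$,
\[
dq=\big(Aq+Bv+J(t,z(t))z'(t)\big)dt+\sigma(t,q)dW .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Extend $\sigma$ and $v$ by zero beyond $a$, and pass to the Wiener process $W(\rho+\cdot)-W(\rho)$. This reduces the problem to $\rho=0$, with random coefficients that have the same bounds. Define $J$ by
\[
J(t,z)=T(t)e+\int_0^tT(t-r)\,D\sigma(r,Y(r,z))J(r,z)\,dW(r).
\]
Write $\|\cdot\|_\infty$ for the supremum norm in time. Estimate \eqref{maximal} and Gronwall's lemma give successively
\begin{gather*}
\E\|Y(z)-Y(\bar z)\|_\infty^8\le c|z-\bar z|^8,\qquad \E\|J(z)\|_\infty^8\le c,\\
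\E\|J(z)-J(\bar z)\|_\infty^4\le c|z-\bar z|^4,\qquad
\E\|Y(\bar z)-Y(z)-(\bar z-z)J(z)\|_\infty^4\le c|z-\bar z|^8 .
\end{gather*}
Kolmogorov's criterion provides continuous versions. The last bound gives $Y(\bar z)-Y(z)=\int_z^{\bar z}J$, so $J=\partial_zY$.

Put $R=J-T(\cdot)e$. By \eqref{maximal} and the bounds above,
\[
\E\sup_{t\le\delta}\|R(t,0)\|^4\le c\delta^2,\qquad
\E\sup_{t\le\delta}\|R(t,z)-R(t,\bar z)\|^4\le c\delta^2|z-\bar z|^4 .
\]
The moment estimate in Kolmogorov's criterion yields (i).

For (ii), take a partition $(r_i)$ and write
\[
q(r_{i+1})-q(r_i)=\big[Y(r_{i+1},z(r_i))-Y(r_i,z(r_i))\big]+\int_{r_i}^{r_{i+1}}J(r_{i+1},z(r))z'(r)\,dr .
\]
The parameter $z(r_i)$ is $\mathcal F_{r_i}$-measurable. Approximation by simple random variables shows that $Y(\cdot,z(r_i))$ satisfies the equation for $Y$ on $[r_i,r_{i+1}]$. Test against $\phi\in D(A^*)$, sum over $i$, and let the mesh tend to zero. The Lebesgue integrals converge because $Y$ and $J$ are jointly continuous. The stochastic integrals converge by the It\^o isometry and dominated convergence.
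\end{proof}

\begin{lemma}\label{parameter}
Let $b:I\times X\times\R^d\to\R^d$ be Borel, with $|b(t,x,z)|\le c(\gamma(t)+|z|)$ and $\gamma\in L^2(I)$. Let $y$ be a continuous $X$-valued process independent of the Brownian motion $\beta$. Then $dz=b(t,y,z)dt+d\beta$, $z(0)=0$, has a solution adapted to the completed filtration of $(y,\beta)$.
\end{lemma}

\begin{proof}
Let $\mathbb W$ be Wiener measure. For paths $y$ and $z$ put
\[
S_yz=z-\int_0^\cdot b(r,y(r),z(r))\,dr .
\]
Novikov's condition holds on short intervals. Girsanov's theorem therefore gives probabilities $P_y\sim\mathbb W$, measurable in $y$, under which $S_yz$ is a Brownian motion.

Fix $y$ and $t$. We claim that $z(t)$ is $\mathbb W$-almost surely a Borel function of $(S_yz)|_{[0,t]}$. For $R\in\mathbb N$, let $S_y^R$ correspond to the drift $b\mathbf 1_{\{|z|\le R\}}$. If $d\ge3$, Theorem \ref{krylov} gives a strong solution $\Gamma^R_t(\beta|_{[0,t]})$ for this drift. Its law is equivalent to $\mathbb W$ by Girsanov's theorem. Hence
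\[
z(t)=\Gamma_t^R\big((S^R_yz)|_{[0,t]}\big)\quad\mathbb W\text{-almost surely.}
\]
If $d<3$, the same identity follows by adding coordinates with zero drift and then freezing them by Fubini's theorem. Since $S_y^Rz=S_yz$ as soon as $R\ge\sup|z|$, letting $R\to\infty$ proves the claim.

Under $\mathrm{Law}(y)(dy)\,P_y(dz)$, the pair $(y,S_yz)$ has the law of $(y,\beta)$. The restrictions of $P_y$ and $S_y$ to $[0,t]$ depend only on $y|_{[0,t]}$. By the claim, the conditional law of $z(t)$ given $(y,S_yz)|_{[0,t]}$ is a Dirac mass. Thus $z$ is an adapted functional of $(y,S_yz)$. Evaluating this functional at $(y,\beta)$ gives the solution.
\end{proof}

\begin{lemma}\label{spread}
Let $\beta$ be a standard real Brownian motion for a filtration $(\mathcal G_t)$, and let $dw=h\,dt+d\beta$ with $w$ adapted and $h$ progressively measurable. Let $t_0<t_1$. Let $\Lambda$ be a random set with $\mathcal G_{t_0}\otimes\mathcal B(\R)$-measurable graph, period $L\le2\sqrt{t_1-t_0}$ and density at most $\varrho$. Then
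\[
P\Big(w(t_1)\in\Lambda,\ \int_{t_0}^{t_1}h^2\le1\Big)\le3\sqrt\varrho .
\]
\end{lemma}

\begin{proof}
Set $h$ to zero after $\int_{t_0}^\cdot h^2$ reaches $1$. This does not change $w(t_1)$ on the event in question, so we may assume $\int_{t_0}^{t_1}h^2\le1$. Let $dQ=M\,dP$, where
\[
M=\exp\Big(-\int_{t_0}^{t_1}h\,d\beta-\frac12\int_{t_0}^{t_1}h^2\Big).
\]
Under $Q$, given $\mathcal G_{t_0}$, the variable $w(t_1)$ is Gaussian with variance $t_1-t_0$. Its density $\varphi$ is unimodal, so
\[
\sum_{j\in\Z}\varphi(x+jL)\le\frac1L+2\sup\varphi\le\frac3L .
\]
Hence $Q(w(t_1)\in\Lambda)\le3\varrho$. Also $\E_QM^{-2}=\E M^{-1}\le\exp(1)<3$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{resample}
Let $\widehat W$ be obtained from $W$ by replacing its increments on $[s,s+\delta]$ by those of an independent copy. If $\Xi$ is a bounded, integer-valued measurable functional, then $P(\Xi(W)\ne\Xi(\widehat W))\to0$ as $\delta\downarrow0$.
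\end{lemma}

\begin{proof}
Approximate $\Xi$ in $L^1$ by a bounded continuous function $\Xi_0$ of finitely many coordinates of $W$ at finitely many times. Since $\widehat W$ has the law of $W$,
\[
P(\Xi(W)\ne\Xi(\widehat W))\le2\E|\Xi(W)-\Xi_0(W)|+\E|\Xi_0(W)-\Xi_0(\widehat W)| .
\]
The last term tends to zero with $\delta$, and the first can be made arbitrarily small.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BG} A. E. Bashirov, N. Ghahramanlou, On partial approximate controllability of semilinear systems, Cogent Engineering 1 (2014).
\bibitem{CV} C. Castaing, M. Valadier, Convex Analysis and Measurable Multifunctions, Lecture Notes in Math. 580, Springer, 1977.
\bibitem{CL} G. Ceillier, C. Leuridan, Filtrations at the threshold of standardness, Probab. Theory Related Fields 158 (2014).
\bibitem{Cl} F. H. Clarke, Optimization and Nonsmooth Analysis, SIAM, 1990.
\bibitem{DZ} G. Da Prato, J. Zabczyk, Stochastic Equations in Infinite Dimensions, 2nd ed., Cambridge University Press, 2014.
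\bibitem{HR} E. Hess-Childs, K. Rowan, Sharp pathwise nonuniqueness for additive SDEs, arXiv:2604.23883.
\bibitem{HL} F. Huang, Z. Liu, A counterexample to single-control null controllability of stochastic heat equations, arXiv:2611.34337.
\bibitem{JKR} A. Jakubowski, M. Kamenskii, P. Raynaud de Fitte, Existence of weak solutions to stochastic evolution inclusions, Stoch. Anal. Appl. 23 (2005).
\bibitem{K} N. V. Krylov, On strong solutions of time inhomogeneous It\^o's equations with Morrey diffusion gradient and drift. A supercritical case, arXiv:2211.03719.
\bibitem{KDP} B. Kumbhakar, Deeksha, D. N. Pandey, Approximate controllability of stochastic hemivariational control problem in Hilbert spaces, arXiv:2504.13954.
\bibitem{LL} Y. Li, L. Lu, Existence and controllability for stochastic evolution inclusions of Clarke's subdifferential type, Electron. J. Qual. Theory Differ. Equ. (2015), No. 59.
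\bibitem{LLM} Z. Liu, X. Li, D. Motreanu, Approximate controllability for nonlinear evolution hemivariational inequalities in Hilbert spaces, SIAM J. Control Optim. 53 (2015).
\bibitem{LLB} L. Lu, Z. Liu, M. Bin, Approximate controllability for stochastic evolution inclusions of Clarke's subdifferential type, Appl. Math. Comput. 286 (2016).
\bibitem{LW} Q. L\"u, Y. Wang, A unified Kalman-type classification of controllability for linear stochastic systems, arXiv:2610.14975.
\bibitem{LZ} Q. L\"u, X. Zhang, Mathematical Control Theory for Stochastic Partial Differential Equations, Springer, 2021.
\bibitem{LuoZ} D. Luo, G. Zhao, Strong solvability and its failure for critical SDEs, arXiv:2610.41128.
\bibitem{M} N. I. Mahmudov, Controllability of linear stochastic systems in Hilbert spaces, J. Math. Anal. Appl. 259 (2001).
\bibitem{N} K. Naito, Controllability of semilinear control systems dominated by the linear part, SIAM J. Control Optim. 25 (1987).
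\bibitem{OO} G. Ochs, V. I. Oseledets, Topological fixed point theorems do not hold for random dynamical systems, J. Dynam. Differential Equations 11 (1999).
\bibitem{T75} B. Tsirelson, An example of a stochastic differential equation having no strong solution, Theory Probab. Appl. 20 (1975).
\bibitem{T97} B. Tsirelson, Triple points: from non-Brownian filtrations to harmonic measures, Geom. Funct. Anal. 7 (1997).
\end{thebibliography}

\end{document}
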